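# On the Two-Sided Extension Property in the Monge-Kantorovich Problem

Claude

*Autonomous unpublished manuscript*

A transport plan between perfect probability spaces can be extended whenever one of the two σ-algebras is enlarged. We determine the plans that can be extended whenever both are enlarged: they are exactly those that are absolutely continuous with respect to the product of the marginals. The proof is carried out in ZFC. It shows that every singular finite Borel measure on the unit square vanishes on a product of two sets of full outer measure. For Polish spaces and a bounded cost $h$ whose sets $\{h>r\}$ are $F_\sigma$ (for instance, a semicontinuous cost), the optimal values under all enlargements fill the interval between the value over absolutely continuous plans and the usual value. Whether the dual value can always be lowered to the same left endpoint is independent of ZFC.

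*AMS 2020 Subject Classification:* 60A10, 28A35, 49Q22, 03E17

*Key words:* marginals, perfect measure, extension property, charge extension, thick set, slalom

## 1 Introduction

Perfectness is the standard hypothesis for the transportation problem on abstract probability spaces (Ramachandran and Rüschendorf (1995); see Kellerer (1984) for the topological theory and Rigo (2020) for results that restrict the cost instead). Ramachandran and Rüschendorf (2000) studied how the problem depends on the σ-algebras on which it is posed. They proved that a space is perfect exactly when every plan between it and a second space survives every enlargement of the σ-algebra of the second space. The primal and dual values are then unaffected by the enlargement.

Their theorem cannot be applied first to one factor and then to the other, because an enlarged space need not be perfect. We therefore ask: *which plans, and which optimal values, survive when both σ-algebras are enlarged?*

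Two cases are easy. A plan with a density always survives. The diagonal plan on $[0,1]^2$ does not: split $[0,1]$ into two sets of outer measure one, and give probability one to the first set in the first factor and to the second set in the second factor. This device is classical (cf. Marczewski and Ryll-Nardzewski (1953)). Between these cases lie the singular plans with continuous conditional distributions, such as the joint law of a coin tossing sequence and a noisy copy of it.

The obvious way to destroy a singular plan is to find two sets of outer measure one whose product misses a given null set carrying the plan. Under the continuum hypothesis (CH) this is a routine transfinite induction. In ZFC it cannot always be done. Friedman and Shelah showed that, consistently, some null set meets every product of two non-null sets (see Miller (1994), and also Pawlikowski (1995)). Shelah and Fremlin (1993) constructed a model in which even a *closed* null set meets every product of two sets of outer measure one. One might thus expect the answer to our question to depend on set theory.

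For plans it does not. We prove in ZFC that, for perfect marginals, a plan extends to all two-sided enlargements, as a measure or merely as a charge, if and only if it is absolutely continuous with respect to the product measure (Theorem 4). For Polish spaces and bounded costs with $F_\sigma$ sets $\{h>r\}$ we find all the values that the primal problem can take (Theorem 5). The corresponding statement for the dual problem holds under CH and fails in the model of Shelah and Fremlin (Theorem 6).

The construction borrows three tools: a concentration inequality of Talagrand (1995), the slalom cardinals of the set theory of the real line (Bartoszyński and Judah (1995), Kellner (2008)), and Sierpiński's method of splitting a product along a well-ordering.

## 2 Notation and Preliminaries

Let $(X_i,\mathcal A_i,P_i)$, $i=1,2$, be probability spaces. A *plan* is a probability on $\mathcal A_1\otimes\mathcal A_2$ with marginals $P_1,P_2$, and $\mathcal M(P_1,P_2)$ is the set of plans. By a *charge* we mean a finitely additive probability. We put $(f\oplus g)(x,y)=f(x)+g(y)$. For a bounded measurable $h$ let

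$$S(h)=\sup\Big\{\int h\,d\mu:\ \mu\in\mathcal M(P_1,P_2)\Big\},$$

$$I(h)=\inf\Big\{\int f\,dP_1+\int g\,dP_2:\ f\in\mathcal L^1(P_1),\ g\in\mathcal L^1(P_2),\ h\le f\oplus g\Big\}.$$

Always $S(h)\le I(h)$. We write $S_{ac}(h)$ for the supremum restricted to plans $\mu\ll P_1\otimes P_2$.

A space $(X,\mathcal A,P)$ is *perfect* if the range of each measurable real function $f$ contains a Borel set $B$ with $P(f\in B)=1$. Polish spaces carry their Borel σ-algebras, on which all probabilities are perfect.

A *refinement* of $(X,\mathcal A,P)$ is a probability space $(X,\mathcal A',P')$ with $\mathcal A\subset\mathcal A'$ and $P'|\mathcal A=P$. A *two-sided refinement* is a pair $P_1',P_2'$ of refinements of $P_1,P_2$. Its primal and dual values are denoted by $S'(h)$ and $I'(h)$.

A set is *thick* if its outer measure is one. A nonempty family $\mathcal Y$ of subsets of $X$ is *σ-thick* if all countable intersections of its members are thick. Such a family defines a refinement $P[\mathcal Y]$ as follows. A set $A'$ is measurable if $A'\cap Y=A\cap Y$ for some $A\in\mathcal A$ and some countable intersection $Y$ from $\mathcal Y$, and then $P[\mathcal Y](A')=P(A)$. Thickness makes this well defined and countably additive. Every member of $\mathcal Y$ receives probability one.

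**Lemma 1** *Let $\mathcal Y_i$ be σ-thick for $P_i$, $i=1,2$, and let $\mu\in\mathcal M(P_1,P_2)$. The following are equivalent:*

*(i) $\mu$ extends to a plan for $P_1[\mathcal Y_1],P_2[\mathcal Y_2]$;*

*(ii) $\mu$ extends to a charge with these marginals;*

*(iii) $\mu^*(Y_1\times Y_2)=1$ whenever $Y_i$ is a countable intersection from $\mathcal Y_i$.*

*Proof:* Clearly (i) implies (ii). A charge as in (ii) gives mass one to $Y_1\times Y_2$, hence to each of its measurable supersets, and (iii) follows. Under (iii) the sets $Y_1\times Y_2$ form a σ-thick family for $\mu$. The corresponding refinement of $\mu$ measures all rectangles of the refined spaces and has the required marginals. □

We quote two results.

**Theorem 1 (Ramachandran (1996), Ramachandran and Rüschendorf (2000))** *If $P_1$ is perfect and $P_2'$ refines $P_2$, then every member of $\mathcal M(P_1,P_2)$ extends to a member of $\mathcal M(P_1,P_2')$.*

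**Theorem 2 (Shelah and Fremlin (1993), 2G)** *It is relatively consistent with ZFC that there is a closed Lebesgue null set $Q\subset[0,1]^2$ such that $\{x:(x,y)\in Q\text{ for some }y\in Y\}$ has inner measure one for every thick $Y\subset[0,1]$.*

## 3 Two-Sided Extension, Thick Rectangles and Absolute Continuity

**Definition 1** *A plan $\mu\in\mathcal M(P_1,P_2)$ has the two-sided extension property if, for every two-sided refinement, it extends to a member of $\mathcal M(P_1',P_2')$. It has the two-sided charge extension property if it always extends to a charge on $\mathcal A_1'\otimes\mathcal A_2'$ with marginals $P_1',P_2'$.*

**Proposition 1** *Every plan $\mu\ll P_1\otimes P_2$ has the two-sided extension property.*

*Proof:* Let $\rho$ be an $\mathcal A_1\otimes\mathcal A_2$-measurable density of $\mu$. Then $\rho\cdot(P_1'\otimes P_2')$ extends $\mu$. Its first marginal is $P_1'$, since $\int\rho(x,\cdot)\,dP_2'=\int\rho(x,\cdot)\,dP_2=1$ for $P_1$-almost all $x$. The second marginal is treated in the same way. □

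In particular, by Lemma 1, a product of thick sets is thick for $P_1\otimes P_2$.

The converse of Proposition 1 needs some combinatorics. For a finite set $\Lambda$ let $\gamma_p$ be the law of the random subset of $\Lambda$ that contains each point independently with probability $p$. For $F\subset\Lambda$ and a nonempty family $\mathcal T$ of subsets of $\Lambda$ put

$$\operatorname{dist}(F,\mathcal T)=\min_{W\in\mathcal T}|F\setminus W|.$$

The next lemma is a case of the inequality for the one-sided distance in Talagrand (1995), Section 2.3. We include its short proof.

**Lemma 2** *If $0<p<1$ and $0\le q\le p/2$, then $\gamma_p(\mathcal T)\int 2^{\operatorname{dist}(F,\mathcal T)}\,d\gamma_q(F)\le1$.*

*Proof:* We use induction on $|\Lambda|$, the case $\Lambda=\emptyset$ being trivial. Fix $\ell\in\Lambda$ and let

$$\mathcal T_0=\{W\setminus\{\ell\}:W\in\mathcal T\},\qquad \mathcal T_1=\{W\setminus\{\ell\}:\ell\in W\in\mathcal T\}.$$

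Let $b>0$ and $ub$, with $0\le u\le1$, be their $\gamma_p$-measures on $\Lambda\setminus\{\ell\}$. Then $\gamma_p(\mathcal T)\le b(1-p(1-u))$.

If $\ell\notin F$, then $\operatorname{dist}(F,\mathcal T)=\operatorname{dist}(F,\mathcal T_0)$. If $\ell\in F$, then $\operatorname{dist}(F,\mathcal T)$ is at most $1+\operatorname{dist}(F\setminus\{\ell\},\mathcal T_0)$ and, when $u>0$, at most $\operatorname{dist}(F\setminus\{\ell\},\mathcal T_1)$. By induction the integral is at most

$$b^{-1}\big(1-q+q\min\{2,1/u\}\big)\le b^{-1}\big(1+2q(1-u)\big)\le b^{-1}\big(1+p(1-u)\big).$$

Multiplying the two bounds gives the claim. □

Write $[r]=\{1,\dots,r\}$.

**Lemma 3** *Let $0<p<1$, $\gamma_p(\mathcal T)\ge c>0$, and let $r$ be a positive integer. There is a map $\varphi:\Lambda\to[r]$ such that*

$$\operatorname{dist}(\varphi^{-1}(U),\mathcal T)\le r+\log_2(1/c)\quad\text{for all }U\subset[r]\text{ with }|U|\le pr/2 .$$

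*Proof:* If $\varphi$ is chosen uniformly at random, then $\varphi^{-1}(U)$ has law $\gamma_{|U|/r}$. By Lemma 2 the sum of $2^{\operatorname{dist}(\varphi^{-1}(U),\mathcal T)}$ over the admissible $U$ has expectation at most $2^r/c$. Choose $\varphi$ for which the sum does not exceed its expectation. □

What matters is that this bound does not depend on $|\Lambda|$.

**Definition 2** *Let $r=(r_n)$ and $w=(w_n)$ be sequences of positive integers, defined for all large $n$. An $(r,w)$-slalom is a sequence $Z=(Z_n)$ with $Z_n\subset[r_n]$ and $|Z_n|\le w_n$. A cover of a family of such slaloms is a sequence $U_n\subset[r_n]$, with $|U_n|\le2^{-n-1}r_n$, such that each $Z$ in the family satisfies $Z_n\subset U_n$ for infinitely many $n$. The least cardinality of a family without a cover is denoted by $\kappa(r,w)$.*

The family of all $(r,w)$-slaloms has no cover, so $\kappa(r,w)$ exists. It does not depend on finitely many terms of $r$ and $w$.

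**Lemma 4** *(i) If $w_n\le 2^{-n-1}r_n$ for all large $n$, then $\kappa(r,w)$ is uncountable.*

*(ii) If $r_n'$ divides $r_n$ and $w_n\le w_n'$ for all large $n$, then $\kappa(r',w')\le\kappa(r,w)$.*

*Proof:* (i) Given countably many slaloms, assign pairwise disjoint infinite sets of large indices to them, and put $U_n=Z_n$ on the set assigned to $Z$.

(ii) Choose maps $[r_n]\to[r_n']$ with fibres of equal size. They send $(r,w)$-slaloms to $(r',w')$-slaloms, and the preimage of a cover of the image family covers the original family. □

Let $\Omega=\{0,1\}^{\mathbb N}$ and $\Omega_A=\{0,1\}^A$ for $A\subset\mathbb N=\{0,1,\dots\}$. The fair coin tossing measure on any of these spaces is denoted by $\lambda$. Until the end of the proof of Proposition 4 we fix a σ-compact set $E\subset\Omega\times\Omega$ with $(\lambda\otimes\lambda)(E)=0$.

Given a finite measure $\nu$, we want a thick rectangle that meets $E$ in a $\nu$-null set. Each point of either side will lie, on some of its coordinates, in one of $\kappa$ very thin sets. It uses other coordinates to deal with all thin sets on the opposite side whose index is not larger than its own. It either stays outside $E$ against them, or records them in a sparse code, and the pairs so recorded are $\nu$-null. For this to work, the number of thin sets needed for a thick union must match the number that one point can deal with. We arrange this by preparing infinitely many scales and using the fact that a nonincreasing sequence of cardinals is eventually constant.

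**The scales.** Write $E=\bigcup_{n\geq 1} K_n$ with compact sets $K_1\subset K_2\subset\cdots$. For finite $A\subset\mathbb N$ let

$$K_n|A=\{(x|A,y|A):(x,y)\in K_n\}.$$

Since $K_n$ is compact and null,

$$(\lambda\otimes\lambda)(K_n|[a,b))\le4^a(\lambda\otimes\lambda)(K_n|[0,b))\to0\qquad(b\to\infty).\tag{1}$$

We define integers $0=a_1<a_2<\cdots$ by recursion. Given $a_n$, put $s_n=2^{a_n}$ and choose a positive integer $m_n$ with

$$s_n(1-2^{-n-1})^{m_n}\le2^{-n-1}.\tag{2}$$

Put $w_n^{(j)}=(s_nm_n)^j$ for $0\le j\le n$, and $r_n^{(n)}=2^{n+1}w_n^{(n)}$. For $j=n-1,\dots,0$ in turn make the following choices, all of which depend on $j$.

* Put $k_n=r_n^{(j+1)}+n+1$ and $\varepsilon_n=2^{-n}/k_n$.
* By (1), choose consecutive nonempty intervals $A_n^1,A_n^2$, the first beginning at $a_n$, such that $(\lambda\otimes\lambda)(K_n|A_n^e)\le\varepsilon_n^2$ for $e=1,2$.
* Choose a finite nonempty set $D_n$ and put $\Lambda_n=(\Omega_{A_n^1}\cup\Omega_{A_n^2})\times D_n$. Call $W\subset\Lambda_n$ *sparse* if $|\{d:(t,d)\in W\}|\le2^{1-n}|D_n|$ for every $t$. By the law of large numbers, take $D_n$ so large that the sparse sets have $\gamma_{2^{-n}}$-measure at least $1-2^{-n}$.
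* Let $B_n$ be the interval of length $n|\Lambda_n|$ following $A_n^2$, and divide it into groups of $n$ coordinates indexed by $\Lambda_n$. Let $W_n(x)\subset\Lambda_n$ be the set of indices of the groups on which $x$ is identically $1$. Thus $W_n(x)$ depends only on $x|B_n$ and has law $\gamma_{2^{-n}}$ under $\lambda$.
* Put $r_n^{(j)}=r_n^{(j+1)}\,2^{m_n(|A_n^1|+|A_n^2|)}$.

Finally let $a_{n+1}$ lie beyond all the intervals chosen for these $n$ values of $j$.

By Lemma 4 the cardinals $\kappa_j=\kappa(r^{(j)},w^{(j)})$ are uncountable, and $\kappa_0\ge\kappa_1\ge\cdots$. **Fix $j$ with $\kappa_j=\kappa_{j+1}$ and call this cardinal $\kappa$.** From now on $n>j$, and the objects above are those chosen for this $j$. Write $r,w$ for $r^{(j)},w^{(j)}$ and $r',w'$ for $r^{(j+1)},w^{(j+1)}$, so that $w_n'=s_nm_nw_n$. The sets $A^1=\bigcup_n A_n^1$, $A^2=\bigcup_n A_n^2$ and $B=\bigcup_n B_n$ are pairwise disjoint.

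**Heavy nodes.** Let $(C_n)$ be one of the sequences $(A_n^1),(A_n^2),(B_n)$, let $C=\bigcup_nC_n$, and let $T\subset\Omega_C$ be compact with $\lambda(T)>0$. A *node of level $n$* is an element $\sigma$ of $\Omega_{C\cap[0,a_n)}$. There are at most $s_n$ of them. We call $\sigma$ *heavy* if $\lambda(T\mid\sigma)\ge2^{-n}$. For heavy $\sigma$ let $H(\sigma)$ be the set of $\tau\in\Omega_{C_n}$ such that $\sigma\tau$ is a heavy node of level $n+1$. Since $2^{-n}\le\lambda(H(\sigma))+2^{-n-1}$,

$$\lambda(H(\sigma))\ge2^{-n-1}.\tag{3}$$

Heavy nodes exist at every level $n$ with $2^{-n}\le\lambda(T)$. As $T$ is closed, a point whose nodes are heavy at all large levels belongs to $T$.

**Proposition 2** *For $e=1,2$ there are sets $V^e_{\alpha,n}\subset\Omega_{A_n^e}$, $\alpha<\kappa$, with $|V^e_{\alpha,n}|\le m_nw_n$, such that*

$$\bigcup_{\alpha<\kappa}\{x\in\Omega_{A^e}:\ x|A_n^e\in V^e_{\alpha,n}\text{ for all large }n\}$$

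*is thick in $\Omega_{A^e}$.*

*Proof:* Let $\{Z_\alpha:\alpha<\kappa\}$ be a family of $(r,w)$-slaloms without a cover. Since $|\Omega_{A_n^e}|^{m_n}$ divides $r_n$, there is a map from $[r_n]$ onto $(\Omega_{A_n^e})^{m_n}$ with fibres of equal size. Let $L_n(z)$ be the set of entries of the tuple assigned to $z$, and put

$$V^e_{\alpha,n}=\bigcup_{z\in Z_{\alpha,n}}L_n(z).$$

Let $T\subset\Omega_{A^e}$ be compact with $\lambda(T)>0$. Let $U_n$ consist of those $z\in[r_n]$ for which $L_n(z)\cap H(\sigma)=\emptyset$ for some heavy node $\sigma$ of level $n$. By (2) and (3), $|U_n|\le2^{-n-1}r_n$. As $(U_n)$ is not a cover, there is an $\alpha$ with $Z_{\alpha,n}\not\subset U_n$ for all large $n$.

For these $n$ the set $V^e_{\alpha,n}$ meets $H(\sigma)$ for every heavy $\sigma$ of level $n$. Start with a heavy node of sufficiently high level, and extend it repeatedly to heavy nodes by elements of the sets $V^e_{\alpha,n}$. This gives a point of $T$ in the displayed union. □

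**Proposition 3** *Let $\mathcal G$ be a family of fewer than $\kappa$ sequences $G=(G_n)$ with $G_n\subset\Lambda_n$ and $|G_n|\le m_nw_n$. Let $T\subset\Omega_B$ be compact with $\lambda(T)>0$. Then there are $x\in T$ and sets $J_n\subset\Lambda_n$ with $|J_n|\le k_n$ such that, for each $G\in\mathcal G$,*

$$G_n\subset W_n(x)\cup J_n\quad\text{for infinitely many }n.$$

*Proof:* For a heavy node $\sigma$ of level $n$ apply Lemma 3 to $\mathcal T=\{W_n(\tau):\tau\in H(\sigma)\}$, with $p=2^{-n}$ and, by (3), $c=2^{-n-1}$. We obtain $\varphi_\sigma:\Lambda_n\to[r_n']$ such that for every $U\subset[r_n']$ with $|U|\le2^{-n-1}r_n'$,

$$|\varphi_\sigma^{-1}(U)\setminus W_n(\tau)|\le k_n\quad\text{for some }\tau\in H(\sigma).\tag{4}$$

For $G\in\mathcal G$ let $Z_n(G)$ be the union of the sets $\varphi_\sigma(G_n)$ over the heavy nodes of level $n$. Then $|Z_n(G)|\le s_nm_nw_n=w_n'$. Since $|\mathcal G|<\kappa=\kappa(r',w')$, these slaloms have a cover $(U_n)$.

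Start with any heavy node, and put $J_n=\emptyset$ below its level. Having reached a heavy node $\sigma$ of level $n$, extend it by a $\tau$ satisfying (4) for $U=U_n$, and put $J_n=\varphi_\sigma^{-1}(U_n)\setminus W_n(\tau)$. This defines a point $x\in T$. For each large $n$ with $Z_n(G)\subset U_n$ we have $G_n\subset\varphi_\sigma^{-1}(U_n)\subset W_n(x)\cup J_n$. □

**Proposition 4** *There are σ-thick families $\mathcal Y_1,\mathcal Y_2$ in $(\Omega,\lambda)$ such that for every finite Borel measure $\nu$ on $\Omega\times\Omega$ there are $Y_e\in\mathcal Y_e$ with $\nu^*(E\cap(Y_1\times Y_2))=0$.*

*Proof:* $1^0$. *The sets.* For $t\in\Omega_{A_n^1}$ let $K_n[t]=\{u:(t,u)\in K_n|A_n^1\}$. For $t\in\Omega_{A_n^2}$ let $K_n[t]=\{u:(u,t)\in K_n|A_n^2\}$. Call $t$ *regular* if $\lambda(K_n[t])\le\varepsilon_n$. By Markov's inequality, the elements of $\Omega_{A_n^e}$ that are not regular have measure at most $\varepsilon_n\le2^{-n}$.

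Let $e\in\{1,2\}$, $e'=3-e$ and $\mathbf d=(d_n)\in\prod_nD_n$. Define $Y_e(\mathbf d)$ as the set of $x\in\Omega$ for which some $\alpha<\kappa$ satisfies both of the following conditions.

(A) For all large $n$, $x|A_n^e$ is a regular element of $V^e_{\alpha,n}$ and $W_n(x)$ is sparse.

(B) For each $\beta\le\alpha$ there are infinitely many $n$ such that every regular $t\in V^{e'}_{\beta,n}$ with $x|A_n^{e'}\in K_n[t]$ satisfies $(t,d_n)\in W_n(x)$.

Let $\mathcal Y_e$ be the family of all the sets $Y_e(\mathbf d)$.

$2^0$. *The family $\mathcal Y_e$ is σ-thick.* Let $\Delta\subset\prod_nD_n$ be countable and let $C\subset\Omega$ be a Borel set with $\lambda(C)>0$. By the Borel-Cantelli lemma we may assume that, for each $x\in C$ and all large $n$, $x|A_n^e$ is regular and $W_n(x)$ is sparse. Write $\Omega=\Omega_{A^e}\times\Omega_B\times\Omega_R$, where $R=\mathbb N\setminus(A^e\cup B)$ contains $A^{e'}$.

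By Fubini's theorem and Proposition 2 there are $\alpha<\kappa$ and $u\in\Omega_{A^e}$ such that the section $C_u$ has positive measure and $u|A_n^e\in V^e_{\alpha,n}$ for all large $n$. The set of $v\in\Omega_B$ with $\lambda(C_{u,v})>0$ contains a compact set $T$ of positive measure. Consider the sequences

$$G_n=V^{e'}_{\beta,n}\times\{d_n\}\qquad(\beta\le\alpha,\ \mathbf d\in\Delta).$$

There are fewer than $\kappa$ of them, because $\kappa$ is an uncountable cardinal. Let $v\in T$ and $(J_n)$ be given by Proposition 3.

Let $O_n$ be the union of the sets $K_n[t]$ over all regular $t\in\Omega_{A_n^{e'}}$ that occur as first coordinates of members of $J_n$. Then $\lambda(O_n)\le k_n\varepsilon_n=2^{-n}$. By the Borel-Cantelli lemma there is $z\in C_{u,v}$ with $z|A_n^{e'}\notin O_n$ for all large $n$.

The point $x=(u,v,z)\in C$ satisfies (A). To check (B), fix $\beta\le\alpha$ and $\mathbf d\in\Delta$. For infinitely many $n$ we have both $G_n\subset W_n(x)\cup J_n$ and $x|A_n^{e'}\notin O_n$. For such $n$, let $t\in V^{e'}_{\beta,n}$ be regular with $x|A_n^{e'}\in K_n[t]$. Then $(t,d_n)\notin J_n$, and so $(t,d_n)\in W_n(x)$. Hence $C$ meets $\bigcap_{\mathbf d\in\Delta}Y_e(\mathbf d)$.

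$3^0$. *The choice of $\mathbf d$.* Let $\nu$ be given. For $d\in D_n$ let $N_n(d)$ be the set of pairs $(x_1,x_2)$ such that, for $e=1$ or for $e=2$, the set $W_n(x_e)$ is sparse and contains $(x_{e'}|A_n^{e'},d)$. These sets are clopen, and each pair lies in at most $2^{2-n}|D_n|$ of them. So we can choose $d_n$ with

$$\nu(N_n(d_n))\le2^{2-n}\nu(\Omega\times\Omega).$$

Then $N=\limsup_nN_n(d_n)$ is $\nu$-null.

Let $(x_1,x_2)\in E\cap(Y_1(\mathbf d)\times Y_2(\mathbf d))$, and let $\alpha_1,\alpha_2$ be ordinals witnessing membership. Choose $e$ with $\alpha_{e'}\le\alpha_e$ and put $t_n=x_{e'}|A_n^{e'}$. For all large $n$, (A) shows that $t_n$ is a regular element of $V^{e'}_{\alpha_{e'},n}$ and that $W_n(x_e)$ is sparse. For all large $n$ we also have $(x_1,x_2)\in K_n$, and hence $x_e|A_n^{e'}\in K_n[t_n]$. Condition (B) for $x_e$, with $\beta=\alpha_{e'}$, now gives $(t_n,d_n)\in W_n(x_e)$ for infinitely many $n$. Thus $(x_1,x_2)\in N$. □

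We next pass to arbitrary Polish spaces.

**Theorem 3** *Let $P_1,P_2$ be Borel probabilities on Polish spaces $X_1,X_2$, and let $E\subset X_1\times X_2$ be an $F_\sigma$ set with $(P_1\otimes P_2)(E)=0$. There are σ-thick families $\mathcal Y_1,\mathcal Y_2$ such that for every $\mu\in\mathcal M(P_1,P_2)$ there are $Y_i\in\mathcal Y_i$ with $\mu^*(E\cap(Y_1\times Y_2))=0$. In particular, every plan for $P_1[\mathcal Y_1],P_2[\mathcal Y_2]$ vanishes on $E$.*

*Proof:* Let $\Gamma_i$ be the countable set of atoms of $P_i$. If $x\in\Gamma_1$, the section $E_x$ is $P_2$-null, so every plan vanishes on $E\cap(\{x\}\times X_2)$. The same argument applies to $\Gamma_2$. If $P_i(\Gamma_i)=1$ for some $i$, all plans therefore vanish on $E$ and we are done.

Otherwise there are Borel isomorphisms $\theta_i:X_i\setminus\Gamma_i\to\Omega$ carrying the normalized restriction of $P_i$ to $\lambda$ (Kechris (1995), 17.41). By Lusin's theorem there is a set $L_i\subset X_i\setminus\Gamma_i$, with $P_i(L_i\cup\Gamma_i)=1$, which is a countable union of compact sets on each of which $\theta_i$ is continuous. Every plan vanishes on $E\setminus(L_1\times L_2)$.

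The set $(\theta_1\times\theta_2)(E\cap(L_1\times L_2))$ is σ-compact and $\lambda\otimes\lambda$-null. Apply Proposition 4 to it, and replace each member $Y$ of the $i$-th family by $\Gamma_i\cup\theta_i^{-1}(Y)$. The new families are σ-thick. Given $\mu$, take for $\nu$ the image under $\theta_1\times\theta_2$ of the restriction of $\mu$ to $L_1\times L_2$. This proves the first assertion.

For the second, apply the first to the restriction of the given plan to the Borel sets, and note that the plan gives mass one to $Y_1\times Y_2$. □

We can now characterize the plans of Definition 1.

**Theorem 4 (Equivalence Theorem)** *Let $(X_i,\mathcal A_i,P_i)$, $i=1,2$, be perfect probability spaces. For $\mu\in\mathcal M(P_1,P_2)$ the following are equivalent:*

*(a) $\mu$ has the two-sided extension property;*

*(b) $\mu$ has the two-sided charge extension property;*

*(c) $\mu^*(Y_1\times Y_2)=1$ for all thick sets $Y_1\subset X_1$, $Y_2\subset X_2$;*

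*(d) $\mu\ll P_1\otimes P_2$.*

*Proof:* Proposition 1 gives (d)⇒(a), the implication (a)⇒(b) is trivial, and Lemma 1 gives (b)⇒(c).

Suppose that (d) fails, so that $\mu(C)>0=(P_1\otimes P_2)(C)$ for some $C\in\mathcal A_1\otimes\mathcal A_2$. The set $C$ belongs to a product of countably generated sub-σ-algebras. Hence there are measurable $\psi_i:X_i\to[0,1]$ and a Borel set $\bar C$ with $C=\psi^{-1}(\bar C)$, where $\psi=\psi_1\times\psi_2$. Let $\bar\mu,\bar P_1,\bar P_2$ be the image measures, and choose a compact $E\subset\bar C$ with $\bar\mu(E)>0$.

By Theorem 3 there are $\bar P_i$-thick sets $\bar Y_i$ and a $\bar\mu$-null Borel set $N\supset E\cap(\bar Y_1\times\bar Y_2)$. Put $Y_i=\psi_i^{-1}(\bar Y_i)$. Then $\psi^{-1}(E\setminus N)$ has positive $\mu$-measure and is disjoint from $Y_1\times Y_2$.

It remains to see that $Y_i$ is thick. Let $A\in\mathcal A_i$ with $P_i(A)>0$, and apply perfectness to the function equal to $\psi_i$ on $A$ and to $2$ elsewhere. We find that $\psi_i(A)$ contains a Borel set of $\bar P_i$-measure at least $P_i(A)$. This set meets $\bar Y_i$, so $A$ meets $Y_i$. Thus (c) fails. □

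## 4 Consequences for the Optimal Values and Comments

Plans on a refinement restrict to plans on the original spaces. With Proposition 1 this gives, for every two-sided refinement,

$$S_{ac}(h)\le S'(h)\le S(h).\tag{5}$$

To reach the lower bound we need the dual description of $S_{ac}$. Duality with almost everywhere constraints is known; see, for example, Vershik, Zatitskiy and Petrov (2014). We prove the form that we use.

**Lemma 5** *For every bounded measurable $h$ there are bounded measurable $f,g$ such that $h\le f\oplus g$ holds $P_1\otimes P_2$-almost everywhere and $\int f\,dP_1+\int g\,dP_2\le S_{ac}(h)$.*

*Proof:* We may assume $0\le h\le1$. Let $\Pi=P_1\otimes P_2$ and let $M$ be a positive integer. Consider

$$\int f\,dP_1+\int g\,dP_2+\int(h-f\oplus g)\rho\,d\Pi$$

for bounded $f,g\ge0$ and for $\rho$ in the weakly compact convex set $\{0\le\rho\le M\}\subset L^2(\Pi)$. This expression is affine and weakly continuous in $(f,g)$ and in $\rho$ separately. So the infimum over $(f,g)$ and the supremum over $\rho$ may be interchanged (Sion (1958)). With $\rho_1,\rho_2$ denoting the marginal densities of $\rho$, this yields

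$$\inf_{f,g\geq 0}\Big[\int f\,dP_1+\int g\,dP_2+M\int(h-f\oplus g)^+d\Pi\Big]=\sup\Big\{\int h\rho\,d\Pi:\ 0\le\rho\le M,\ \rho_1,\rho_2\le1\Big\}.$$

Each $\rho$ on the right is either the density of a plan, or becomes one on adding $(1-\rho_1(x))(1-\rho_2(y))/(1-\int\rho\,d\Pi)$. Hence the right side is at most $S_{ac}(h)$.

Choose $f_M,g_M$ for which the bracket is at most $S_{ac}(h)+1/M$. Truncation at $1$ does not increase the bracket, so we may assume $f_M,g_M\le1$. Let $(f,g)$ be a weak $L^2$ limit of a subsequence. The functional $\int(h-f\oplus g)^+d\Pi$ is convex and norm continuous, hence weakly lower semicontinuous. It therefore vanishes at the limit, and $f,g$ are as required. □

The hypothesis of the next theorem covers bounded semicontinuous costs and, more generally, bounded pointwise limits of sequences of continuous functions.

**Theorem 5** *Let $P_1,P_2$ be Borel probabilities on Polish spaces, and let $h$ be a bounded function on the product such that $\{h>r\}$ is an $F_\sigma$ set for every real $r$. Then the set of values $S'(h)$, taken over all two-sided refinements, is the closed interval $[S_{ac}(h),S(h)]$.*

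*Proof:* $1^0$. By (5) all values lie in this interval. Take $f,g$ from Lemma 5. By Lusin's theorem there are compact sets $L_{i,k}\subset X_i$, whose union $L_i$ has probability one, such that $f$ is continuous on each $L_{1,k}$ and $g$ on each $L_{2,k}$. The set

$$E=\{h>f\oplus g\}\cap(L_1\times L_2)=\bigcup_{r\in\mathbb Q}\bigcup_{k,l}\big(\{h>r\}\cap\{f\oplus g\le r\}\cap(L_{1,k}\times L_{2,l})\big)$$

is $F_\sigma$ and $P_1\otimes P_2$-null. Let $\mathcal Y_1,\mathcal Y_2$ be given by Theorem 3. We may assume that they are closed under countable intersections. Every plan for $P_1[\mathcal Y_1],P_2[\mathcal Y_2]$ is concentrated on $\{h\le f\oplus g\}$. So this refinement has $S'(h)=S_{ac}(h)$.

$2^0$. Choose increasing Borel sets $G_t\subset X_1$, $0\le t\le1$, such that $G_0$ is the set of atoms of $P_1$, $G_1=X_1$, and $P_1(G_t)$ is continuous in $t$. Refine $P_1$ by the family $\{Y\cup G_t:Y\in\mathcal Y_1\}$ and $P_2$ by $\mathcal Y_2$. By Lemma 1 the resulting value $S_t$ is the supremum of $\int h\,d\mu$ over

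$$\mathcal M_t=\{\mu\in\mathcal M(P_1,P_2):\ \mu^*((Y_1\cup G_t)\times Y_2)=1\text{ for all }Y_i\in\mathcal Y_i\}.$$

Thick sets contain all atoms, so $S_0=S_{ac}(h)$. By Theorem 1, $S_1=S(h)$.

Let $s<t$ and $H=G_t\setminus G_s$. Clearly $\mathcal M_s\subset\mathcal M_t$. Given $\mu\in\mathcal M_t$, define a plan $\tilde\mu$ by

$$\tilde\mu=\mu|_{H^c\times X_2}+\frac{P_1|_H\otimes\mu(H\times\cdot)}{P_1(H)},$$

omitting the last term if $P_1(H)=0$. Let $C$ be a Borel set disjoint from $(Y_1\cup G_s)\times Y_2$. Then $C\cap(H^c\times X_2)$ is disjoint from $(Y_1\cup G_t)\times Y_2$, so the first term vanishes on $C$. The second term vanishes on $C$ as well, because it is absolutely continuous and $(P_1\otimes P_2)(C)=0$. Thus $\tilde\mu\in\mathcal M_s$, and

$$0\le S_t-S_s\le2P_1(H)\sup|h|.$$

Hence $S_t$ is continuous in $t$ and takes every value in the interval. □

For one-sided refinements of perfect spaces the primal and dual values behave alike. For two-sided refinements they need not.

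**Theorem 6** *(i) Assume CH, and let $P_1,P_2$ be Borel probabilities on Polish spaces. There is a two-sided refinement in which $S'(h)=I'(h)=S_{ac}(h)$ for all bounded Borel $h$.*

*(ii) Let $P_1=P_2$ be Lebesgue measure on $[0,1]$. It is relatively consistent with ZFC that there is an $F_\sigma$ set $E$ with $S_{ac}(1_E)=0$ such that $I'(1_E)=1$ in every two-sided refinement.*

*Proof:* (i) List the Borel $P_1\otimes P_2$-null sets as $E_\gamma$, $\gamma<\omega_1$. List the compact sets of positive $P_i$-measure as $T_{i,\alpha}$, $\alpha<\omega_1$, each occurring uncountably often. Recursively choose $x_\alpha\in T_{1,\alpha}$ and then $y_\alpha\in T_{2,\alpha}$ so that, for all $\gamma\le\alpha$:

* the sections of $E_\gamma$ at $x_\alpha$ and at $y_\alpha$ are null;
* $(x_\alpha,y_\beta)\notin E_\gamma$ for $\gamma\le\beta<\alpha$, and $(x_\beta,y_\alpha)\notin E_\gamma$ for $\gamma\le\beta\le\alpha$.

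Each choice has to avoid only countably many null sets. The tails $\{x_\alpha:\alpha\ge\gamma\}$ form a σ-thick family, as do the tails $\{y_\alpha:\alpha\ge\gamma\}$, and the product of the two $\gamma$-th tails misses $E_\gamma$. In the resulting refinement, the functions of Lemma 5 can therefore be increased on null sets so that $h\le f\oplus g$ everywhere. Hence $I'(h)\le S_{ac}(h)\le S'(h)\le I'(h)$.

(ii) Take $Q$ from Theorem 2 and let

$$E=\{(x,y)\in[0,1]^2:\ (x,y+q)\in Q\text{ for some rational }q\}.$$

This is a null $F_\sigma$ set. If $Y\subset[0,1]$ has positive outer measure, then $(Y+\mathbb Q)\cap[0,1]$ is thick, by the density theorem. Consequently $E$ meets every product of two sets of positive outer measure.

In any two-sided refinement let $1_E\le f\oplus g$ with $f,g$ integrable. The sets $\{f\le\int f\,dP_1'\}$ and $\{g\le\int g\,dP_2'\}$ have positive probability, hence positive outer Lebesgue measure. Their product meets $E$, so $\int f\,dP_1'+\int g\,dP_2'\ge1$. Thus $I'(1_E)=1$. □

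We record three further consequences, all in ZFC.

> $C1$. If $\nu$ is a finite Borel measure on $[0,1]^2$ that is singular with respect to Lebesgue measure, then $\nu^*(Y_1\times Y_2)=0$ for some sets $Y_1,Y_2$ of outer Lebesgue measure one.

To see this, identify $[0,1]$ with $\Omega$ by a measure preserving Borel isomorphism, and apply Proposition 4 to a σ-compact null set carrying $\nu$.

> $C2$. Under the hypotheses of Theorem 5, the primal value is the same in all two-sided refinements if and only if it can be approached by absolutely continuous plans.

> $C3$. Let $(\xi_n,\eta_n)$ be independent jointly normal pairs with standard marginals and correlations $c_n\in(-1,1)$. The joint law of $(\xi_n)$ and $(\eta_n)$ has the two-sided extension property if and only if $\sum_n c_n^2<\infty$.

Indeed, by Kakutani (1948) this is the condition for absolute continuity with respect to the product of the two laws.

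**Comments:** 1. In Theorem 3 one cannot prove in ZFC that $E\cap(Y_1\times Y_2)$ may be made empty, even for compact $E$, because of Theorem 2. This is why the exceptional set $N$ appears in the proof of Proposition 4.

2. Perfectness cannot simply be omitted from Theorem 4. It is consistent, relative to a measurable cardinal, that Lebesgue measure extends to all subsets of $[0,1]$ (Solovay (1971)). Such a space has no proper refinement, so its singular diagonal plan has the two-sided extension property.

3. Theorem 6(i) answers the following questions positively under CH. We do not know the answers in ZFC.

> $Q1$. Is $S_{ac}(h)$ the least value of $S'(h)$ for every bounded Borel $h$ on a product of Polish spaces?
>
> $Q2$. Is there a single two-sided refinement of Lebesgue measure to which only the absolutely continuous plans extend?
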